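# Sharp Weak Convexity of the Gromov-Monge Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Monge gap (GMG) is a regularizer that favors maps of minimal geometric distortion. It is known to be weakly convex for two costs, the inner product and the squared distance. We determine the optimal constants for these costs, and we characterize the costs for which weak convexity holds. On every sample, the optimal constant is twice the operator-norm diameter of the permutation orbit of an explicit matrix. For an atomless reference, we compute the large-sample limit of this constant and show that it is the optimal population constant whenever the target dimension exceeds the source dimension. A conditionally positive target cost gives a weakly convex gap for all references if and only if its gradient is Lipschitz. For translation-invariant costs, the same dichotomy holds on each nondegenerate sample. Gaussian kernels give weakly convex gaps, with matching upper and lower bounds. Unsquared distances and the cosine similarity do not.

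## 1 Introduction

Many methods in representation learning ask an encoder or a decoder to respect the geometry of its inputs. Quadratic optimal transport [5] quantifies the distortion that cannot be avoided once the input and output distributions are fixed. The Gromov-Monge gap, introduced by Uscidda et al. [1] and concurrently by Sotiropoulou and Alvarez-Melis [3], penalizes only the excess over this amount.

The GMG is modeled on the Monge gap, which is convex for the squared Euclidean cost [2]. The main theorem of [1] states that the GMG is *weakly* convex for inner products and for squared distances, with explicit constants. The thesis [4, §5.2.3] treats the same two costs. Such constants enter the guarantees for proximal and subgradient methods [6], and [1] uses them to compare costs and references. To our knowledge, no lower bound on them is known, and no other cost has been treated. The weak convexity studied in [10] concerns a different object, the dual objective of entropic Gromov-Wasserstein.

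**Our Contribution**: optimal constants, and a characterization of the admissible costs.

- (i) For both costs of [1], we give the exact finite-sample constant in every dimension. For atomless references, we give its almost sure limit, which is also the exact population constant for maps into a higher dimension, such as decoders (Thm. 3.1).
- (ii) We estimate these constants in closed form, within absolute factors (Thm. 3.2). The constants of [1] can be too large by an unbounded factor. As printed, they can also be too small (§4).
- (iii) We show that a Lipschitz gradient of the target cost is necessary and sufficient for weak convexity (Thm. 3.3).
- (iv) For translation-invariant costs, we decide weak convexity on each individual sample. For decaying kernels, we find the optimal dependence on the data (Thm. 3.4).

## 2 Background: On Distortion, Gaps and Weak Convexity

### 2.1 The Gromov-Monge gap

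**Setting.** Let $r$ be a probability measure on a compact set $\mathcal X\subset\mathbb R^d$. Let $k$ and $c$ be continuous symmetric costs on $\mathcal X$ and on $\mathbb R^m$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L_2(r)$. For a bounded Borel map $T:\mathcal X\to\mathbb R^m$, set

$$\mathrm{DST}_r(T)=\tfrac12\iint\big(k(x,x')-c(T(x),T(x'))\big)^2\,dr\,dr,$$

$$\mathrm{GW}(p,q)=\min_{\pi\in\Pi(p,q)}\tfrac12\iint\big(k(x,x')-c(y,y')\big)^2\,d\pi\,d\pi .$$

The GMG is $G_r(T)=\mathrm{DST}_r(T)-\mathrm{GW}(r,T\sharp r)$. The superscripts ip and sq indicate that both costs are inner products, or that both are squared distances.

For a random pair $(X,Y)$ with independent copy $(\tilde X,\tilde Y)$, put
$$F(X,Y)=\mathbb E\big[k(X,\tilde X)\,c(Y,\tilde Y)\big].$$
By gluing, every coupling of $r$ and $T\sharp r$ is the law of $(X',T(X))$ for some $X,X'\sim r$. Expanding the squares therefore gives

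$$G_r(T)=\sup_{X,X'\sim r}\big\{F(X',T(X))-F(X,T(X))\big\}.\tag{1}$$

The gap is unchanged if we add a constant to either cost, or change the sign of both. When $c$ has at most quadratic growth, (1) defines $G_r$ on all of $L_2(r)$. Our upper bounds then hold on that space, and our lower bounds use only bounded maps.

**Samples.** Let $r_n$ be uniform on distinct points $x_1,\dots,x_n$. Write $t_i=T(x_i)$ and $K_{ij}=k(x_i,x_j)$. For a permutation $\sigma$ and a matrix $A$, let $A^\sigma_{ij}=A_{\sigma(i)\sigma(j)}$.

A symmetric kernel is *conditionally positive* (CPD) if its matrices are nonnegative on vectors of sum zero. As in [1], we often assume that $k,c$ are both CPD, or that $-k,-c$ are. We then call the costs *compatible*. In that case [7, 8, 1],

$$G_{r_n}(t)=\max_\sigma F_\sigma(t)-F_{\mathrm{id}}(t),\qquad F_\sigma(t)=\frac1{n^2}\sum_{i,j}K^\sigma_{ij}\,c(t_i,t_j).\tag{2}$$

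Indeed, $F_P(t)=\sum K_{ii'}c(t_j,t_{j'})P_{ij}P_{i'j'}$ is then convex in the coupling matrix $P$, so its maximum is attained at a vertex of the Birkhoff polytope.

The entropic gap used in practice is
$$G_{r_n,\varepsilon}(t)=\max_P\{F_P(t)+\varepsilon H(P)\}-F_{\mathrm{id}}(t),\qquad H(P)=-\sum P_{ij}\log P_{ij}.$$

### 2.2 Weak Convexity

**Definition 2.1.** A functional $G$ is *$\gamma$-weakly convex* if $G+\frac\gamma2\|\cdot\|^2$ is convex. Its *modulus* $\gamma(G)\in[0,\infty]$ is the least such $\gamma\ge0$.

If $G$ is continuous along lines, $\gamma$-weak convexity is equivalent to

$$\delta^2G(T;V):=G(T+V)+G(T-V)-2G(T)\ \ge\ -\gamma\|V\|^2\quad\text{for all }T,V.\tag{3}$$

**Known constants.** Let $\mathbf X$ have rows $x_i$. The finite-sample constants in [1, Thm. 3.4] are

$$\gamma_{\mathrm{inner},n}=(\lambda_{\max}-\lambda_{\min})\big(\tfrac1n\mathbf X\mathbf X^\top\big),\qquad \gamma_{2,n}=\gamma_{\mathrm{inner},n}+\max_i|x_i|^2 .$$

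The asymptotic ones are $\gamma_{\mathrm{inner}}=\lambda_{\max}(\mathbb E_r[xx^\top])$ and $\gamma_2=\gamma_{\mathrm{inner}}+\max_{\mathrm{Spt}(r)}|x|^2$. The proof in [1] writes the gap as a maximum of quadratic forms. Our upper bounds start from the same idea.

## 3 Sharp Weak Convexity of the Gromov-Monge gap

We treat the two quadratic costs in §3.1, general costs in §3.2, and the entropic gap in §3.3. Proofs are in App. B.

### 3.1 Optimal Constants for Inner Products and Squared Distances

For a square matrix $A$, let $\bar A$ be the average of the $A^\sigma$. It is obtained by replacing the diagonal entries by their mean, and the off-diagonal entries by theirs. For the ip and sq costs, define

$$\Gamma(r)=2\sup\big\{F(X,f)-F(X',f)\ :\ X,X'\sim r,\ f\text{ real-valued},\ \mathbb Ef^2\le1\big\},$$

where the supremum is over joint laws of $(X,X',f)$.

**Theorem 3.1 (Exact moduli).**

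- **Finite sample.** Let $c$ be the inner product or the squared distance, and let $k$ be any compatible cost. Set $A=\frac1nK$ in the first case and $A=\frac2n(\mathrm{diag}(K\mathbf 1)-K)$ in the second. For every $m\ge1$,
$$\gamma(G_{r_n})=2\max_\sigma\|A-A^\sigma\|_{\mathrm{op}}.$$
In particular, $2\|A-\bar A\|_{\mathrm{op}}\le\gamma(G_{r_n})\le4\|A-\bar A\|_{\mathrm{op}}$.
- **Asymptotic.** Consider the ip or sq costs. Then $\gamma(G_r)\le\Gamma(r)$ for every $r$ and $m$. If $r$ is atomless, then
$$\gamma(G_r)=\Gamma(r)\quad\text{for every }m>d,$$
and for i.i.d. samples $\gamma(G_{r_n})\to\Gamma(r)$ almost surely, for every $m\geq1$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $r$, and set

$$\lambda=\lambda_{\max}(\Sigma),\qquad \kappa=\sqrt{\mu^\top\Sigma\mu},\qquad \omega=\max_{\mathrm{Spt}(r)}|x-\mu|^2-\min_{\mathrm{Spt}(r)}|x-\mu|^2 .$$

**Theorem 3.2 (Closed forms).** Let $r$ be atomless. For every $m\ge1$,

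$$\max(2\lambda,\ 2\kappa-3\lambda)\le\gamma(G_r^{\mathrm{ip}})\le\Gamma^{\mathrm{ip}}(r)\le2\lambda+4\kappa,$$

$$\max(4\omega,\ 8\lambda-4\omega)\le\Gamma^{\mathrm{sq}}(r)\le8\lambda+4\omega .$$

The outer terms are within a factor $6$ in the first line and $3$ in the second. For every $m\geq 1$, we have $\gamma(G_r^{\mathrm{ip}})=2\lambda$ if $\kappa=0$, and $\gamma(G_r^{\mathrm{sq}})=8\lambda$ if $\omega=0$.

These results have three practical consequences.

- First, the sample modulus measures how far the points are from being interchangeable. For unit vectors with $|\langle x_i,x_j\rangle|\le\eta$ when $i\neq j$, bounding row sums gives $\gamma(G^{\mathrm{sq}}_{r_n})\le32\eta$, whereas $\gamma_{2,n}\ge1$. Near-orthogonality thus makes the squared-distance gap nearly convex.
- Second, the mean enters the inner-product modulus only linearly, and does not enter the squared-distance modulus. The constants of [1] grow quadratically in it.
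- Third, the comparison between the two costs depends on centering. For centered data, $\Gamma^{\mathrm{sq}}\ge4\lambda=2\Gamma^{\mathrm{ip}}$, which confirms the ordering suggested in [1]. For large $\kappa$, the ordering is reversed.

### 3.2 Which Costs Give a Weakly Convex Gap?

Let $\bar k=\iint k\,dr\,dr$, and let $\bar k_n$ be the mean off-diagonal entry of $K$. Define

$$\Delta_r=\max_{x\in\mathrm{Spt}(r)}\int|k(x,x')-\bar k|\,dr(x'),\qquad \Delta_n=\max_i\frac1n\sum_{j\ne i}|K_{ij}-\bar k_n| .$$

Let $r^\pm$ be uniform on four unit vectors of $\mathbb R^4$ that are pairwise orthogonal, except that $\langle x_1,x_2\rangle=\pm\frac12$.

**Theorem 3.3 (Characterization).** Suppose that $c$ or $-c$ is CPD. The following are equivalent.

- (a) The cost $c$ has a Lipschitz gradient on $\mathbb R^m\times\mathbb R^m$.
- (b) $G_r$ is weakly convex for every $\mathcal X$, $k$ and $r$.
- (c) $G_{r^+}$ and $G_{r^-}$ are weakly convex, where $k$ is the inner product if $c$ is CPD, and the squared distance otherwise.

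If $\nabla c$ is $L$-Lipschitz, then $\gamma(G_r)\le4L\Delta_r$. This bound needs no CPD assumption.

For translation-invariant costs, any single nondegenerate sample decides the question. By changing signs and adding a constant, we can bring any compatible pair with such a nonconstant target cost to the form below.

**Theorem 3.4 (Translation-invariant costs).** Let $c(y,y')=\psi(y-y')$, with $\psi(0)=0$, $\psi\not\equiv0$, and $-k,-c$ CPD. Set $s=\sup_{z\ne0}\psi(z)/|z|^2\in(0,\infty]$.

- (a) Suppose that the off-diagonal entries of $K$ are not all equal. Let $\gamma_K>0$ be the modulus given by Thm. 3.1 for $k$ and the squared distance. Then
$$s\,\gamma_K\le\gamma(G_{r_n})\le16\,s\,\Delta_n .$$
Thus $G_{r_n}$ is never convex, and it is weakly convex if and only if $s<\infty$.
- (b) If $s<\infty$, then $\psi$ has a Lipschitz gradient. If moreover $\nabla\psi\to0$ at infinity, there is $b_\psi>0$, depending only on $\psi$, such that for every sample and every atomless $r$,
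$$b_\psi\Delta_n\le\gamma(G_{r_n})\le16s\Delta_n,\qquad b_\psi\Delta_r\le\gamma(G_r)\le16s\Delta_r .$$

Part (b) covers the Gaussian and inverse multiquadric kernels. For $c=\exp(-|y-y'|^2/\ell^2)$, rescaling $T$ shows that the modulus is $\Delta_n/\ell^2$, or $\Delta_r/\ell^2$, up to absolute factors. Part (a) excludes the Laplace kernel and $|y-y'|^p$ for $0<p<2$.

Two natural settings lie outside our standing assumptions of continuity and compactness. Weak convexity fails in both.

**Proposition 3.5.**

- (a) Let $c$ be the cosine similarity, with $m\ge2$. Suppose that for some $\gamma<\infty$, the functional $G_r+\frac\gamma2\|\cdot\|^2$ is convex on every segment of a.e. nonvanishing maps. Then $G_r\equiv0$.
- (b) Let $r$ be atomless, with finite fourth moment and unbounded support, for instance a Gaussian prior. Then $G_r^{\mathrm{sq}}$ is not weakly convex.

The reduction of the cosine to the inner product in [1] therefore concerns the normalized outputs only. It gives no weak convexity in $T$ itself.

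### 3.3 The Entropic Gap

**Proposition 3.6.** For every $\varepsilon>0$, the upper bounds $\Gamma(r_n)$ of Thm. 3.1 and $4L\Delta_{r_n}$ of Thm. 3.3 also hold for $G_{r_n,\varepsilon}$. With $\lambda,\kappa$ computed from $r_n$,
$$2\lambda\le\gamma(G^{\mathrm{ip}}_{r_n,\varepsilon})\le2\lambda+4\kappa .$$

For $n\ge2$ orthonormal points, the modulus is thus $0$ at $\varepsilon=0$ and exactly $2/n$ at every $\varepsilon>0$. The gain from $\lambda_{\min}$ in $\gamma_{\mathrm{inner},n}$ does not survive regularization.

## 4 Illustrative Examples

### 4.1 Four Points on a Circle

Take $(x_i)=(e_1,e_2,-e_1,-e_2)$ and $m=1$. Write
$$t=\bar t\,\mathbf 1+\alpha_0(1,-1,1,-1)+\alpha_1(1,1,-1,-1)+\alpha_2(1,-1,-1,1),$$
so that $\|t\|^2=\bar t^{\,2}+\sum_j\alpha_j^2$. For inner products, $F_{\mathrm{id}}=\frac12(\alpha_1^2+\alpha_2^2)$. Permutations of the $t_i$ act transitively on the $\alpha_j^2$. Hence, using (5) below for the second identity,

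$$G^{\mathrm{ip}}_{r_4}=\tfrac12\big(\alpha_0^2-\min_j\alpha_j^2\big),\qquad G^{\mathrm{sq}}_{r_4}=4\,G^{\mathrm{ip}}_{r_4}.$$

The moduli are $1$ and $4$, while [1] states $\frac12$ and $\frac32$. The appendix of [1] also uses the convention $G+\gamma\|\cdot\|^2$, which amounts to doubling its constants. With that reading, its inner-product constants are valid. Its squared-distance constant becomes $3$ here, which is still too small.

### 4.2 Spheres

Let $r$ be uniform on a unit sphere of $\mathbb R^d$, $d\ge2$, whose center has norm $R$. Then $\lambda=1/d$, $\kappa=R/\sqrt d$ and $\omega=0$. Thm. 3.2 gives the following, for every $m$.

| Costs | Constant stated in [1] | Modulus |
|---|---|---|
| ip, $R=0$ | $1/d$ | $2/d$ |
| ip, $R\ge1$ | $R^2+1/d$ | $\asymp R/\sqrt d$ |
| sq, any $R$ | $R^2+(R+1)^2+1/d$ | $8/d$ |

Now keep the squared distance on the source and take $\psi(z)=1-e^{-|z|^2}$ on the target. Thm. 3.4 gives $\gamma(G_r)\asymp\Delta_r\asymp d^{-1/2}$. So the row sum $\Delta_r$ in §3.2 cannot be replaced by the spectral quantities of §3.1, which are of order $1/d$.

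## 5 Conclusion

We computed the weak convexity modulus of the GMG for its two standard costs, and characterized the conditionally positive costs that give a weakly convex gap. For atomless references, one case of the first question is left incomplete: the population gap with $m\le d$. There we have the exact modulus when $\kappa=0$ (inner products) or $\omega=0$ (squared distances). Otherwise we know it within a factor $6$ for inner products. For squared distances we have only the upper bound $\Gamma^{\mathrm{sq}}(r)$, which remains the exact limit of the sample moduli.

# Appendix

App. A lists the classical facts that we use, and App. B contains the proofs.

## A Additional Background

**A.1 Stability.** Finite-valued suprema, averages and pointwise limits of $\gamma$-weakly convex functions are $\gamma$-weakly convex. So are restrictions to affine subspaces. In particular, a lower bound on the modulus can be proved using maps with values in a line.

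**A.2 Density of maps** [11, Thm. 1.32]. Let $X\sim r$, with $r$ atomless and compactly supported, and let $W$ be a bounded random vector on the same probability space. There are Borel maps $S_j$ such that $S_j(X)$ has the law of $W$ and $(X,S_j(X))\to(X,W)$ in law. We use this together with the continuity of $F$ under convergence in law of uniformly bounded pairs.

**A.3 Alexandrov's theorem** (see [12, §4]). A finite convex function $\phi$ on $\mathbb R^N$ has a second-order Taylor expansion almost everywhere, with Hessian $\nabla^2\phi\succeq0$. For every Borel set $E$, the Lebesgue measure of $\partial\phi(E)$ is at least $\int_E\det\nabla^2\phi$.

**A.4 Schoenberg's embedding** [13, Ch. 3, §3]. If $-c$ is CPD and $c$ vanishes on the diagonal, then $c(y,y')=\|\Psi(y)-\Psi(y')\|_{\mathcal H}^2$ for some map $\Psi$ into a Hilbert space $\mathcal H$.

**A.5 Second differences.** A continuous function $g$ on $\mathbb R^N$ has an $L$-Lipschitz gradient if and only if $|\delta^2g(z;h)|\le L|h|^2$ for all $z,h$. For the "if" direction, mollify: the Hessians of the mollified functions have norm at most $L$.

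## B Proofs

### B.1 Bounds on $\Gamma$

Write $Z=X-\mu$, $Z'=X'-\mu$, and $f=a+g$ with $\mathbb Eg=0$. Expanding the costs, as in [8, 9], gives

$$F^{\mathrm{ip}}(X,f)=\big|a\mu+\mathbb E[Zg]\big|^2,\tag{4}$$

$$F^{\mathrm{sq}}(X,f)=2\,\mathbb E\big[|Z|^2g^2\big]+2\,\mathrm{tr}(\Sigma)\,\mathbb Eg^2+4\big|\mathbb E[Zg]\big|^2.\tag{5}$$

By Cauchy-Schwarz, $|\mathbb E[Zg]|^2\le\lambda\,\mathbb Eg^2$. Equality holds for $g=\langle e,Z\rangle$, where $e$ is a top unit eigenvector of $\Sigma$.

Both (4) and (5) are continuous quadratic forms in $f\in L_2$. Hence bounded $f$ suffice in the definition of $\Gamma$, and for every $f\in L_2$,

$$F(X,f)-F(X',f)\le\tfrac12\Gamma(r)\,\mathbb Ef^2.\tag{6}$$

**Lemma B.1.** For every $r$, we have $\Gamma^{\mathrm{ip}}\le2\lambda+4\kappa$ and $\max(4\omega,8\lambda-4\omega)\le\Gamma^{\mathrm{sq}}\le8\lambda+4\omega$.

*Proof.* Let $a^2+\mathbb Eg^2\le1$. By (4),
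$$F^{\mathrm{ip}}(X,f)-F^{\mathrm{ip}}(X',f)\le2a\,\mathbb E[\langle\mu,Z-Z'\rangle g]+\lambda\le4\kappa|a|(\mathbb Eg^2)^{1/2}+\lambda\le2\kappa+\lambda .$$
By (5),
$$F^{\mathrm{sq}}(X,f)-F^{\mathrm{sq}}(X',f)=2\,\mathbb E\big[(|Z|^2-|Z'|^2)g^2\big]+4|\mathbb E[Zg]|^2-4|\mathbb E[Z'g]|^2,\tag{7}$$
which is at most $2\omega+4\lambda$.

For the lower bounds, we may assume $\lambda>0$. Take $X,X'$ independent. The choice $f=\langle e,Z\rangle/\sqrt\lambda$ makes (7) at least $4\lambda-2\omega$.

Next, let $B$ and $B'$ be small balls around points of $\mathrm{Spt}(r)$ farthest from and nearest to $\mu$. Let $\xi$ be an independent uniform sign, and take
$$f=\xi\,\mathbf 1_B(X)\mathbf 1_{B'}(X')\big/\sqrt{r(B)r(B')}.$$
The last two terms of (7) vanish, and the first tends to $2\omega$ as the balls shrink. ∎

### B.2 Proof of Thm. 3.1

**Finite sample.** Let $t^1,\dots,t^m\in\mathbb R^n$ be the coordinates of $t$. For both costs,
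$$F_\sigma(t)=\frac1n\sum_l(t^l)^\top A^\sigma t^l,\qquad\|t\|^2=\frac1n\sum_l|t^l|^2 .$$
So $F_\sigma-F_{\mathrm{id}}$ is $2\|A-A^\sigma\|_{\mathrm{op}}$-weakly convex. With (2) and A.1, this gives the upper bound.

For the lower bound, take $m=1$. The closed sets $\mathcal C_\sigma=\{t:F_\sigma(t)=\max_{\sigma'} F_{\sigma'}(t)\}$ cover $\mathbb R^n$, so one of them has an interior point. They are images of one another under coordinate permutations, so *each* of them has an interior point. At an interior point $t$ of $\mathcal C_\sigma$, for all small $v$,
$$\delta^2G_{r_n}(t;v)=-\tfrac2n\,v^\top(A-A^\sigma)v .$$
By (3), $\gamma(G_{r_n})\ge2\lambda_{\max}(A-A^\sigma)$ for every $\sigma$. Since $A^\sigma-A$ is conjugate to $A-A^{\sigma^{-1}}$, the maximum of these bounds is $2\max_\sigma\|A-A^\sigma\|_{\mathrm{op}}$.

Finally, $\bar A$ is the average of the $A^\sigma$ and is equidistant from them. Therefore
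$$\|A-\bar A\|_{\mathrm{op}}\le\max_\sigma\|A-A^\sigma\|_{\mathrm{op}}\le2\|A-\bar A\|_{\mathrm{op}}.$$

**Population upper bound.** Fix the law of $(X,X')$. The expression in braces in (1) is a quadratic form in $T$. Applying (6) to each coordinate shows that it is at least $-\frac12\Gamma(r)\|T\|^2$. It is therefore $\Gamma(r)$-weakly convex, and so is the supremum.

**Equality for $m>d$.** Let $r$ be atomless. By A.2 with $W=(X',f)$, the supremum defining $\Gamma$ can be restricted to $X'=S(X)$ and $f=f(X)$, where $S\sharp r=r$, $f$ is bounded and $\|f\|\le1$. Consider
$$T_\tau=(S,\ \tau f,\ 0,\dots,0):\mathcal X\to\mathbb R^m .$$
For both costs,
$$c(T_\tau(x),T_\tau(x'))=k(S(x),S(x'))+\tau^2c(f(x),f(x')).$$
With $D=F(X,f)-F(X',f)$, it follows that
$$\mathrm{DST}_r(T_\tau)=\mathrm{DST}_r(T_0)-\tau^2D+O(\tau^4).$$
The term $\mathrm{GW}(r,T_\tau\sharp r)$ is nonnegative. It vanishes at $\tau=0$, because $T_0\sharp r$ is a copy of $r$. Hence
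$$G_r(T_\tau)+G_r(T_{-\tau})-2G_r(T_0)\le-2\tau^2D+O(\tau^4).$$
By (3), $\gamma(G_r)\ge2D$. Taking the supremum gives $\gamma(G_r)\ge\Gamma(r)$.

**Convergence, lower limit.** Almost surely, the $x_i$ are distinct, they form a dense subset of $\mathrm{Spt}(r)$, and $r_n\to r$ weakly. Fix such a sequence.

Let $(X,X',f)$ be admissible for $\Gamma(r)$, with $f$ bounded. For each $n$, choose points $(y_i,y_i',v_i)_{i\le n}$ in the support of its law, with empirical measures converging to that law. The empirical measures of $(x_i)$, $(y_i)$ and $(y'_i)$ all converge to $r$ in $W_1$. Optimal matchings between them can be taken to be permutations. So, after relabeling the triples, there are permutations $\sigma_n$ with
$$\frac1n\sum_i\big(|y_i-x_i|+|y_i'-x_{\sigma_n(i)}|\big)\to0 .$$
Thus $F_{\mathrm{id}}(v)-F_{\sigma_n}(v)\to F(X,f)-F(X',f)$, and $\|v\|^2\to\mathbb Ef^2\le1$. By the finite-sample formula,
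$$F_{\mathrm{id}}(v)-F_{\sigma_n}(v)\le\tfrac12\gamma(G_{r_n})\|v\|^2.$$
Hence $\liminf\gamma(G_{r_n})\ge\Gamma(r)$.

**Convergence, upper limit.** Since $\gamma(G_{r_n})\le\Gamma(r_n)$, it suffices to show $\limsup\Gamma(r_n)\le\Gamma(r)$. Take triples $(X_n,X_n',f_n)$ that are optimal for $\Gamma(r_n)$ up to $1/n$. For the sq costs, take $f_n$ centered, which does not change (7).

Pass to a subsequence that realizes the upper limit and along which the triples converge in law to some $(X,X',f)$. Then $X,X'\sim r$ and $\mathbb Ef^2\le1$. The $f_n$ are uniformly integrable, so $\mathbb Ef_n$, $\mathbb E[X_nf_n]$ and $\mathbb E[X'_nf_n]$ converge to the corresponding moments of the limit. Since $F^{\mathrm{ip}}(X,f)=|\mathbb E[Xf]|^2$, this settles the ip case.

For the sq costs, let $Z_n,Z_n',\omega_n$ be defined from $r_n$, so that $\omega_n\to\omega$. The variable $w_n=\omega_n-|Z_n|^2+|Z_n'|^2$ is nonnegative, and the first term of (7) is at most $2\omega_n-2\mathbb E[w_nf_n^2]$. By Fatou's lemma,
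$$\liminf\mathbb E[w_nf_n^2]\ge\mathbb E\big[(\omega-|Z|^2+|Z'|^2)f^2\big].$$
The other terms of (7) converge. Therefore
$$\tfrac12\limsup\Gamma(r_n)\le2\omega\,(1-\mathbb Ef^2)+F(X,f)-F(X',f)\le\tfrac12\Gamma(r).$$
The last step uses (6) and the bound $2\omega\le\frac12\Gamma(r)$ of Lemma B.1. ∎

### B.3 Proof of Thm. 3.2

Given Lemma B.1 and Thm. 3.1, only the lower bounds on the moduli remain. We may take $m=1$. Define
$$G_0(T)=G^{\mathrm{ip}}_r(T-\mathbb ET)=\sup_{X,X'\sim r}\big|\mathbb E[Z'T(X)]\big|^2-\big|\mathbb E[ZT(X)]\big|^2 .$$
Centering is a linear contraction, so $\gamma(G_0)\le\gamma(G_r^{\mathrm{ip}})$. If $\omega=0$, then $G_r^{\mathrm{sq}}=4G_0$ by (5). The lower bounds $2\lambda$ and $8\lambda$ thus both follow from $\gamma(G_0)\ge2\lambda$, which we prove in Steps 1–3.

**Step 1: step functions.** Fix $N>d+1$. For $u\in\mathbb R^d$, let $q_i(u)$ be the integral over $[\frac{i-1}N,\frac iN]$ of the quantile function of $\langle u,Z\rangle$. Since $Z$ is bounded, $q:\mathbb R^d\to\mathbb R^N$ is Lipschitz. Define the finite convex function
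$$\phi(t)=\max_{u\in\mathbb R^d}\big\{2\langle t,q(u)\rangle-|u|^2\big\},\qquad t\in\mathbb R^N .$$

Let $t_1<\dots<t_N$, let $(B_i)$ be any partition into sets of mass $1/N$, and let $T=\sum t_i\mathbf 1_{B_i}$. We linearize by $|w|^2=\max_u(2\langle u,w\rangle-|u|^2)$, as in [8, 9]. For fixed $u$, the monotone coupling of $\langle u,Z'\rangle$ and $T(X)$ is optimal. Thus
$$G_0(T)=\phi(t)-\big|\mathbb E[ZT(X)]\big|^2.\tag{8}$$

**Step 2: $\nabla^2\phi$ has rank at most $d$ almost everywhere.** If $u$ is a maximizer at $t$, then $2q(u)\in\partial\phi(t)$. So $\nabla\phi$ takes its values in $2q(\mathbb R^d)$.

Suppose that the rank exceeds $d$ on a set of positive measure. Then for some index set $I$ of size $d+1$, the principal minor $\det(\nabla^2\phi)_{II}$ is positive on a Borel set $E$ of positive measure. By Fubini's theorem, some affine subspace parallel to $\mathbb R^I$ meets $E$ in a set $E'$ of positive $(d+1)$-dimensional measure.

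Apply A.3 to the restriction of $\phi$ to this subspace. Its gradient maps $E'$ onto a set of positive measure in $\mathbb R^{d+1}$. But that set lies in a Lipschitz image of $\mathbb R^d$, which is null. This is a contradiction.

Fix a point $t_1<\dots<t_N$ at which $\phi$ has a second-order expansion with Hessian of rank at most $d$. Let $Q$ be the orthogonal projection onto the range of this Hessian.

**Step 3: a flat direction.** As $r$ is atomless, there is a partition $(B_i)$ into sets of mass $1/N$, ordered by the value of $\langle e,Z\rangle$. Let $w_i$ be the mean of $\langle e,Z\rangle$ on $B_i$, and let $W=\sum w_i\mathbf 1_{B_i}$. Then $\sum w_i=0$, and $W\to\langle e,Z\rangle$ in $L_2(r)$ as $N\to\infty$.

For a uniformly random permutation $\sigma$, the vector $w_\sigma=(w_{\sigma(i)})_i$ satisfies
$$\mathbb E[w_\sigma w_\sigma^\top]=\frac{|w|^2}{N-1}\Big(I-\frac1N\mathbf 1\mathbf 1^\top\Big).$$
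Hence some $\sigma$ has $|Qw_\sigma|^2\le d|w|^2/(N-1)$. For this $\sigma$, put
$$v=w_\sigma-Qw_\sigma,\qquad T=\sum t_i\mathbf 1_{B_{\sigma(i)}},\qquad V=\sum v_i\mathbf 1_{B_{\sigma(i)}} .$$
The vector $v$ lies in the kernel of $\nabla^2\phi(t)$, and $t+\tau v$ is increasing for small $|\tau|$. By (8),
$$\delta^2G_0(T;\tau V)=-2\tau^2\big|\mathbb E[ZV(X)]\big|^2+o(\tau^2).$$
So $\gamma(G_0)\|V\|^2\ge2|\mathbb E[ZV(X)]|^2$. Moreover $\|V-W\|^2\le d\|W\|^2/(N-1)$, so $V\to\langle e,Z\rangle$ as $N\to\infty$. In the limit, $\gamma(G_0)\lambda\ge2\lambda^2$. Since $r$ is atomless, $\lambda>0$, and $\gamma(G_0)\ge 2\lambda$.

**Step 4: the mean.** Suppose $\kappa>0$, write $G=G_r^{\mathrm{ip}}$, and let $V=\langle\mu,Z\rangle/\kappa$. This function is centered and has norm one. By (4), $G(2)=0$ and $G(-2V)\le4\lambda$. The independent coupling gives
$$G(1-V)\ge|\mu|^2-\big|\mu-\mathbb E[ZV]\big|^2\ge2\kappa-\lambda .$$
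Thus $\delta^2G(1-V;1+V)\le6\lambda-4\kappa$. Since $\|1+V\|^2=2$, (3) gives $\gamma(G)\ge2\kappa-3\lambda$.

The factors $6$ and $3$ follow from the identities
$$2\lambda+4\kappa=4(2\lambda)+2(2\kappa-3\lambda),\qquad 8\lambda+4\omega=2(4\omega)+(8\lambda-4\omega).\qquad∎$$

### B.4 Proof of Thm. 3.3

**(a) ⇒ (b).** Subtract $\bar k$ from $k$. Fix the law of $(X,X')$ and let $J(T)=F(X',T(X))$. By A.5 and symmetry,
$$|\delta^2J(T;V)|\le L\,\mathbb E\Big[|k(X',\tilde X')|\big(|V(X)|^2+|V(\tilde X)|^2\big)\Big]\le2L\Delta_r\|V\|^2.\tag{9}$$
This includes the case $X'=X$. Each expression in braces in (1) is therefore $4L\Delta_r$-weakly convex, and so is $G_r$.

**(b) ⇒ (c)** is immediate.

**(c) ⇒ (a).** On unit vectors, $|x-x'|^2=2-2\langle x,x'\rangle$. So the gap for $(|\cdot-\cdot|^2,c)$ is twice the gap for $(\langle\cdot,\cdot\rangle,-c)$, and we may assume that $c$ is CPD. The diagonal terms cancel in (2), which leaves
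$$16\,G_{r^\pm}(t)=\max_{i\ne j}\{\pm c(t_i,t_j)\}\mp c(t_1,t_2).$$

Let $B\subset\mathbb R^m$ be a closed ball, and fix $(t_3,t_4)$ at a maximizer of $\pm c$ on $B\times B$. For $(t_1,t_2)\in B\times B$, the maximum above is then constant.

Suppose that both gaps are $\gamma$-weakly convex. An increment $h\in\mathbb R^{2m}$ of $(t_1,t_2)$ has squared $L_2(r^\pm)$ norm $|h|^2/4$. So (3), applied with both signs, gives $|\delta^2c(z;h)|\le4\gamma|h|^2$ whenever $z\pm h\in B\times B$. The ball is arbitrary, so $\nabla c$ is $4\gamma$-Lipschitz by A.5. ∎

### B.5 Proof of Thm. 3.4

**Upper bounds.** Let $s<\infty$. With $\Psi$ from A.4,
$$\delta^2\psi(z;h)=2\big\langle\Psi(z+h)-\Psi(z),\ \Psi(h)-\Psi(0)\big\rangle_{\mathcal H}.$$
Hence $|\delta^2\psi(z;h)|\le2\psi(h)\le2s|h|^2$. By A.5, $\nabla\psi$ is $2s$-Lipschitz and $\nabla c$ is $4s$-Lipschitz. Thm. 3.3 gives $\gamma(G_r)\le16s\Delta_r$. For a sample, apply (9) to each $F_\sigma$ in (2), after subtracting $\bar k_n$. The diagonal of $K$ does not contribute, so we obtain $16s\Delta_n$.

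**Weak convexity forces $s<\infty$.** Let $G=G_{r_n}$ be as in (a), and suppose $\gamma=\gamma(G)<\infty$. The zero set $\mathcal C$ of $G$ is closed, and it is symmetric because $\psi$ is even. Its $n!$ images under permutations of the $t_i$ cover $\mathbb R^{nm}$. So $\mathcal C$ fills at least a fraction $1/n!$ of each ball $\mathcal B_R=\{\|t\|\le R\}$.

Choose $\theta>0$ so small that a centered slab of half-width $\theta$ fills less than a fraction $1/n!$ of $\mathcal B_1$. Then
$$\mathcal B_{\theta R}\subset\mathrm{conv}(\mathcal C\cap\mathcal B_R).$$
Otherwise, separation and symmetry would place $\mathcal C\cap\mathcal B_R$ in a centered slab of half-width $\theta R$.

The convex function $G+\frac\gamma2\|\cdot\|^2$ is at most $\gamma R^2/2$ on $\mathcal C\cap\mathcal B_R$, and hence on $\mathcal B_{\theta R}$. As $R$ is arbitrary,
$$G(t)\le\frac{\gamma}{2\theta^2}\|t\|^2\quad\text{for all }t.\tag{10}$$

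Let $\mathrm{cut}(S)=\sum_{i\in S,j\notin S}K_{ij}$. For $i\neq j$, we have $2K_{ij}=\mathrm{cut}\{i\}+\mathrm{cut}\{j\}-\mathrm{cut}\{i,j\}$. These entries are not all equal, so there are sets $S,S'$ of equal size with $\mathrm{cut}(S')>\mathrm{cut}(S)$. Take $t_i=z$ on $S$ and $t_i=0$ elsewhere. Then
$$G(t)\ge\frac2{n^2}\big(\mathrm{cut}(S')-\mathrm{cut}(S)\big)\psi(z).$$
Together with (10), this gives $s<\infty$.

**The lower bound in (a).** We have $\gamma_K>0$ because $A\ne\bar A$. By the previous step, we may assume $s<\infty$. Fix a unit vector $e\in\mathbb R^m$ and let $s_e=\sup_{a>0}\psi(ae)/a^2$.

By A.4, the continuous function $g(a)=\sqrt{\psi(ae)}$ is subadditive. So for $a,\eta>0$,
$$g(a)\le\lfloor a/\eta\rfloor\, g(\eta)+\max_{[0,\eta]}g .$$
Letting $\eta\to0$, and then taking the supremum over $a$, shows that $\psi(\eta e)/\eta^2\to s_e$.

For $t\in\mathbb R^n$, the functions $\eta^{-2}G(\eta t_1e,\dots,\eta t_ne)$ are $\gamma(G)$-weakly convex. By (2), they converge to $s_e$ times the gap for $k$ and the squared distance. Hence $\gamma(G)\ge s_e\gamma_K$. Since $\sup_es_e=s$, this proves (a).

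**The lower bounds in (b).** We treat samples and atomless references together, writing $G$, $r$ and $\Delta$ in both cases, and $\gamma=\gamma(G)$. Restrict to a line on which $\psi\not\equiv0$, so that $m=1$. Choose $a>0$ with $\beta=\psi'(a)>0$. Then choose $R>a$ such that $|\psi'(z)|\le\beta/6$ for $|z|\ge R-a$. These choices depend only on $\psi$.

Subtract $\bar k_n$, respectively $\bar k$, from $k$. Let $\Phi(T)=G(T)+F(X,T(X))$, which depends only on the law of $T$. We claim that $\Phi$ is also $\gamma$-weakly convex.

- For a sample, each $\Phi-F_\sigma$ is $G$ composed with a permutation. The $F_\sigma$ average to zero, so $\Phi$ is the average of these functions.
- For atomless $r$, fix $T,V$. By A.2, there are maps $(T_j,V_j)$ with the joint law of $(T,V)$ that become independent of $X$ in the limit. Since $k$ has mean zero, $G(T_j+\tau V_j)\to\Phi(T+\tau V)$ for every $\tau$. Inequality (3) passes to the limit.

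Let $x_0$ attain the maximum defining $\Delta$. Let $B=\{x_0\}$ for a sample, and let $B$ be a small ball around $x_0$ otherwise. Put $p=r(B)$, and define
$$T_\tau=\tau\ \text{ on }B,\qquad T_\tau(x')=-a\,\mathrm{sign}\,k(x_0,x')\ \text{ off }B .$$
Let $\varphi(\tau)=\Phi(T_\tau)$ and $\chi(\tau)=F(X,T_\tau(X))$. Both $\varphi$ and $\varphi-\chi$ are $\gamma p$-weakly convex on $\mathbb R$, and $\chi$ is $C^1$. Their one-sided derivatives therefore satisfy
$$\varphi'_+(0)-\chi'(0)\ge\varphi'_-(-R)-\chi'(-R)-\gamma pR,\qquad \varphi'_+(R)\ge\varphi'_+(0)-\gamma pR .$$
Adding these inequalities gives
$$\chi'(0)\le\varphi'_+(R)-\varphi'_-(-R)+\chi'(-R)+2\gamma pR.\tag{11}$$

For any coupling $(X,X')$, taken to be a permutation in the sample case,
$$\frac{d}{d\tau}F(X',T_\tau(X))=2\,\mathbb E\big[k(X',\tilde X')\,\mathbf 1_B(X)\mathbf 1_{B^c}(\tilde X)\,\psi'(\tau-T_0(\tilde X))\big].$$
For $|\tau|\ge R$, this is at most $p\Delta\beta/3$ in absolute value. So $\chi$ and the supremum $\varphi$ are Lipschitz with this constant on $(-\infty,-R]$ and on $[R,\infty)$. Now (11) yields
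$$\chi'(0)\le p\beta\Delta+2\gamma pR.$$

On the other hand, $\psi'$ is odd, so
$$\chi'(0)=2\beta\int_B\int_{B^c}k(x,x')\,\mathrm{sign}\,k(x_0,x')\,dr(x')\,dr(x).$$
For a sample, this equals $2p\beta\Delta$. For atomless $r$, it equals $2p\beta(\Delta+o(1))$ as $B$ shrinks, because $k$ is uniformly continuous and $p\to0$. In both cases $\gamma\ge\beta\Delta/(2R)$, which proves (b) with $b_\psi=\beta/(2R)$. ∎

### B.6 Proofs of Prop. 3.5 and Prop. 3.6

**Prop. 3.5(a).** Let $T$ be a.e. nonvanishing. Since $m\ge2$, there is $e\ne0$ with $r\{T\in\mathbb Re\}=0$. The whole line $T_\tau=(1-\tau)e+\tau T$, $\tau\in\mathbb R$, then consists of a.e. nonvanishing maps.

Let $g(\tau)=G_r(T_\tau)$. By scale invariance, $g(\tau)=G_r(\eta T_\tau)$ for every $\eta>0$. So $g$ is $\gamma\eta^2\|T-e\|^2$-weakly convex for every $\eta>0$, and is therefore convex. It is also bounded on $\mathbb R$, so it is constant. Thus $G_r(T)=g(1)=g(0)=0$. ∎

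**Prop. 3.5(b).** We adapt the classical random-sign argument by which uniform convexity implies cotype. Take $m=1$ and suppose that $G_r^{\mathrm{sq}}$ is $\gamma$-weakly convex. Partition $\mathbb R^d$ into sets $B_1,\dots,B_N$ of mass $1/N$, where $B_1$ carries the largest values of $|x|$.

For $T=\sum t_i\mathbf 1_{B_i}$, let $\phi(t)=G_r^{\mathrm{sq}}(T)+F(X,T(X))$. This function is symmetric in $t$, and $\phi(0)=0$. Put $a_N=F(X,\mathbf 1_{B_1}(X))$. By (3), for every $t$,
$$\delta^2\phi(t;e_i)\ge2a_N-\gamma/N$$
when $i=1$, and hence for every $i$ by symmetry.

Inserting independent uniform signs $\xi_i$ one coordinate at a time gives $\mathbb E\phi(\xi)\ge Na_N-\gamma/2$. But $\phi(\xi)\le4\bar k$, while
$$Na_N=2N\int_{B_1}\int_{B_1^c}|x-x'|^2\,dr\,dr\to\infty,$$
because the support is unbounded. This is a contradiction. ∎

**Prop. 3.6.** The upper bounds in B.2 and B.4 were proved for each coupling separately. The term $\varepsilon H(P)$ does not depend on $t$, so these bounds hold for $G_{r_n,\varepsilon}$. Lemma B.1 then gives the bound $2\lambda+4\kappa$.

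For the lower bound, assume $\lambda>0$. Take $t_i=\langle e,x_i-\mu\rangle/\sqrt\lambda$, with $e$ a top unit eigenvector of the sample covariance. Then $\|t\|=1$ and $F_{\mathrm{id}}(t)=\lambda$.

Let $P_\eta$ be an optimal coupling at $\eta t$. As $\eta\to0$, it converges to the unique maximizer $P_0$ of $H$. This is the product coupling, so $F_{P_0}(t)=0$. The gap is even and $H(P_\eta)\le H(P_0)$, so
$$\delta^2G^{\mathrm{ip}}_{r_n,\varepsilon}(0;\eta t)\le2\eta^2\big(F_{P_\eta}(t)-\lambda\big)=-2\lambda\eta^2+o(\eta^2).$$
By (3), the modulus is at least $2\lambda$. ∎
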